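# The optimal rate of noise-free Bayesian optimization at the critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast convergence of noise-free Bayesian optimization is known for Brownian motion and for Gaussian process priors with twice differentiable sample paths. In the Matérn family, the second condition means $\nu>2$. We determine the optimal rate in the borderline case $\nu=2$, in every dimension $d$ and with the exact constant in the exponent. If the maximizer is an interior point, the smallest simple regret attainable with $n$ evaluations is almost surely $\exp\{-n\log n/(d+1)+O(n\log\log n)\}$. We first show that the curvature of the sample path at its maximizer diverges like the square root of a logarithm, so that Newton's method converges superlinearly although no Hessian exists there. We then prove a matching lower bound for all adaptive strategies. Boundary maximizers and gradient observations are also covered. Finally, we show that GP-UCB attains the same rate with $d+2$ in place of $d+1$.

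## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by modeling it as a draw from a Gaussian process (GP). A basic question is how fast the maximum can be found when this model is correct. We study it on $\Omega=[0,1]^d$ for objectives of the form
$$f=m+Z,\qquad Z\sim\mathcal{GP}(0,k).\tag{1.1}$$
Throughout, we assume that $m$ has a Lipschitz gradient and that the reproducing kernel Hilbert space (RKHS) $H_k$ is the Sobolev space $H^{2+d/2}(\Omega)$, with an equivalent norm. The main example is the Matérn kernel of smoothness $\nu=2$, with any variance and length scales [12]. Stationarity is not required.

A *strategy* selects queries $x_1,x_2,\ldots\in\Omega$, each a measurable function of the earlier answers and of an independent random seed. The *value oracle* answers with $f(x_t)$, and the *gradient oracle* with $f(x_t)$ and $\nabla f(x_t)$. After $n$ queries the strategy recommends a point $\hat x_n$. If $x^*$ is the maximizer of $f$, the simple regret is
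$$\Delta_n=\Delta(\hat x_n),\qquad \Delta(x)=f(x^*)-f(x).$$
The cube is the disjoint union of $3^d$ relatively open faces. We write $F^*$ for the face containing $x^*$ and $D$ for its dimension, so that $D=d$ for an interior maximizer. We set
$$q=D+1\ \text{ for the value oracle},\qquad q=1\ \text{ for the gradient oracle}.$$

In the worst case over a ball of the Matérn RKHS, the optimal regret is of order $n^{-\nu/d}$ [4]. Typical sample paths can be much easier. For Brownian motion, nonadaptive strategies are limited to the rate $n^{-1/2}$ [19], while adaptive ones reach every polynomial rate [6]. Grill, Valko and Munos [9] obtain accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ expected queries, and Calvin [5] shows that exponential convergence is impossible. These arguments rely on the Markov property and on explicit Brownian laws.

For smooth priors, de Freitas, Smola and Zoghi [7] prove the rate $\exp\{-cn/(\log n)^{d/4}\}$ for a branch and bound method; see also [13]. This is the work closest to ours. It needs a twice differentiable sample path with a nondegenerate maximum, which for Matérn kernels requires $\nu>2$. The same restriction appears in the sharp analyses of the noisy problem [11, 20]. For the related problem of finding a zero of a smooth Gaussian path on an interval, superlinear methods are optimal on average [17].

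At $\nu=2$ neither approach applies. Optimistic tree search [16] gives at most a geometric rate, and only after the near-optimality dimension of the path has been bounded. To our knowledge, the unconditional guarantees available at $\nu=2$ are polynomial, as in [10], and no lower bound for adaptive strategies was known. The critical smoothness studied in [15] is a different one, namely $\nu=d$ for cumulative regret over an RKHS ball.

The answer has a short heuristic explanation. At scale $2^{-j}$, the path is close to a quadratic whose Hessian changes by order one from each scale to the next, like a random walk. At the maximizer this walk must stay essentially negative definite, and it moves a distance of about $\sqrt j$ from the singular matrices. The relative change of the Hessian is therefore $j^{-1/2}$, and one Newton step divides the regret by about $j$. Such a step needs a new gradient, which costs $D+1$ values.

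### 1.1 Contributions

We establish four results.

1. Almost surely, $\Delta(x)=|x-x^*|^2\,(\log(1/|x-x^*|))^{1/2+o(1)}$ as $x\to x^*$ within $F^*$ (Theorem 3.1).
2. On the event $D\ge1$, the optimal rate is almost surely
$$\log\frac1{\Delta_n}=\frac{n\log n}{q}+O(n\log\log n).\tag{1.2}$$
No strategy is faster (Theorem 4.1). One deterministic strategy attains this rate without knowing $m$, $k$ or $n$ (Theorem 4.2).
3. For every sufficiently small fixed failure probability, $(d+1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ function values are necessary and sufficient for accuracy $\varepsilon$ (Corollary 4.1).
4. GP-UCB with a logarithmic exploration parameter satisfies $\log(1/\Delta_n)\ge n\log n/(d+2)-O(n\log\log n)$ almost surely (Theorem 5.1).

### 1.2 Outline

Sec. 2 collects the Gaussian tools. In Sec. 3 we describe the sample path near its maximizer, and in Sec. 4 we use this description to prove both halves of eq. (1.2). Sec. 5 treats GP-UCB. A Fourier computation is deferred to Appendix A.

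## 2 Preliminaries

**Notation 2.1.** We write $r_j=2^{-j}$ and $\ell(r)=\log(16+1/r)$, so that $\log\ell(r)>1$. The coordinate vectors are $e_1,\dots,e_d$. The letter $C$ denotes a constant depending only on $d,m,k$. The letter $B\ge1$ denotes an almost surely finite random variable that depends on $f$ but not on the strategy. Both may change from line to line. In pathwise statements, the constant in $O(\cdot)$ may be random.

It is convenient to have $f$ defined on $\mathbb R^d$. Let $s=2+d/2$ and let $E:H^s(\Omega)\to H^s(\mathbb R^d)$ be a bounded extension operator. Then
$$\|\psi|_\Omega\|_{H_k}^2+\|\psi-E(\psi|_\Omega)\|_{H^s(\mathbb R^d)}^2$$
is the square of an equivalent Hilbert norm on $H^s(\mathbb R^d)$. The smallest norm of an extension of $g\in H_k$ is $\|g\|_{H_k}$, so the reproducing kernel of this norm restricts to $k$. We may therefore assume that $H_k=H^s(\mathbb R^d)$ with an equivalent norm. We also extend $m$ with a Lipschitz gradient. Queries remain in $\Omega$.

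We call $W=\sup_\alpha|X_\alpha|$ a *Gaussian supremum* if $(X_\alpha)$ is a countable centered Gaussian family. We rely on the following standard facts.

**Theorem 2.1.**

1. (Borell–TIS [1].) If a Gaussian supremum has $\mathbb EW\le1$, then $\operatorname{Var}X_\alpha\le\pi/2$ and $\mathbb P(W>1+z)\le e^{-z^2/\pi}$ for $z>0$.
2. (Dudley [1].) If a continuous centered Gaussian process $X$ on the unit ball of $\mathbb R^d$ has $X(0)=0$ and $\operatorname{Var}(X(y)-X(y'))\le|y-y'|$, then $\mathbb E\sup|X|\le C$.
3. ([14, Lemma 2.6].) A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has a unique maximizer almost surely.
4. ([23, Chapter 6].) Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. Given $\mathcal F_t$, the process $f$ is Gaussian, with the same mean and covariance as if the queries had been fixed in advance.

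Part 3 shows that $x^*$ is well defined. By part 4 and orthogonal projection in $H_k$, for an $\mathcal F_t$-measurable point $x$ and direction $v$,
$$\operatorname{Var}(\partial_vf(x)\mid\mathcal F_t)=\sup\big\{(\partial_v\psi(x))^2:\ \|\psi\|_{H_k}\le1,\ \text{the oracle returns zero on $\psi$ at }x_1,\dots,x_t\big\}.\tag{2.1}$$

In place of second derivatives we use differences of the gradient.

**Definition 2.1** (Hessian at scale $r$). For $u\in C^1(\mathbb R^d)$, let $A_u(x,r)$ be the matrix with columns $(\nabla u(x+re_i)-\nabla u(x))/r$. Its remainder is
$$\rho_u(x,r)=r^{-1}\sup_{|y|\le r}|\nabla u(x+y)-\nabla u(x)-A_u(x,r)y|.$$

Taking $y=re_i/2$ gives the first inequality below, and integrating along a segment gives the second:
$$\|A_u(x,r/2)-A_u(x,r)\|\le2\sqrt d\,\rho_u(x,r),\tag{2.2}$$
$$\big|u(x+y)-u(x)-\nabla u(x)\cdot y-\tfrac12y^TA_u(x,r)y\big|\le r^2\rho_u(x,r),\qquad|y|\le r.\tag{2.3}$$

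**Lemma 2.1.** *The process $Z$ has a $C^1$ version. For all $x$ and all $r>0$,*
$$\mathbb EZ(x)^2+\mathbb E|\nabla Z(x)|^2\le C,\qquad\mathbb E\|A_Z(x,r)\|^2\le C\ell(r),\qquad\mathbb E\rho_Z(x,r)^2\le C.$$
*For every integer $N\ge2$, with probability at least $1-C2^{-N}$,*
$$|\nabla f(x)-\nabla f(y)|\le CN2^{-N}\quad\text{for all }x,y\in[-1,2]^d\text{ with }|x-y|\le\sqrt d\,2^{-N}.\tag{2.4}$$

*Proof.* See Appendix A. ∎

## 3 The curvature at the maximizer

We first bound the RKHS norms of two kinds of perturbations. We then transfer Lemma 2.1 from fixed points to $x^*$, and finally show that the curvature at $x^*$ is large at every small scale.

### 3.1 The energy of a perturbation

Fix a smooth radial function $\chi$, nonincreasing in $|x|$, with $\chi=1$ for $|x|\le1/2$ and $\chi=0$ for $|x|\ge3/4$. Put $\theta_i(x)=|x|^2\chi(2^ix)$.

**Lemma 3.1.** *Let $c\in\mathbb R^d$.*

1. *For real numbers $w_0=0,w_1,\dots,w_M$,*
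$$\Big\|\sum_{i=1}^M(w_i-w_{i-1})\,\theta_i(\cdot-c)\Big\|_{H_k}^2\le C\sum_{i=1}^M(w_i-w_{i-1})^2.$$
2. *Let $|v|=1$, $0<R\le\sqrt d$ and $|a-c|\le R$. Then $\psi(x)=R\,\langle v,x-a\rangle\,\chi((x-c)/R)$ satisfies $\|\psi\|_{H_k}\le C$ and $\partial_v\psi(c)=R$.*

*Proof.* We may use the translation invariant $H^s$ norm and take $c=0$. Put $b_i=w_i-w_{i-1}$ and $g_i(\omega)=\min\{2^{-i}|\omega|,\,2^i/|\omega|\}$. The function $\hat\theta_0$ decays rapidly and $\hat\theta_i(\omega)=2^{-i(2+d)}\hat\theta_0(2^{-i}\omega)$. Hence
$$|\omega|^s|\hat\theta_i(\omega)|\le C|\omega|^{-d/2}g_i(\omega).$$
Since $\sum_ig_i\le C$, the Cauchy–Schwarz inequality gives
$$\int|\omega|^{2s}\Big|\sum_ib_i\hat\theta_i\Big|^2d\omega\le C\sum_ib_i^2\int g_i(\omega)|\omega|^{-d}\,d\omega\le C\sum_ib_i^2.$$
The $L^2$ part of the norm obeys the same bound, because $\|\theta_i\|_{L^2}\le C2^{-is}$. This proves part 1.

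In part 2 we have $\psi=R^2\psi_0(\cdot/R)$, where $\psi_0(y)=\langle v,y-a/R\rangle\chi(y)$ lies in a bounded subset of $H^s$. This scaling preserves the homogeneous $H^s$ seminorm and multiplies the $L^2$ norm by $R^s$. The derivative equals $R$ because $\chi=1$ near the origin. ∎

The function in part 1 equals $w_i|x-c|^2$ on the sphere of radius $2^{-i-1}$. Prescribing a curvature profile across scales thus costs at most a multiple of its one-dimensional Dirichlet energy. When $w_M=0$, this energy is the squared RKHS norm of a discrete Brownian bridge. In particular, an excursion of height $\sqrt J$ over $J$ scales has bounded cost.

### 3.2 From grid points to the maximizer

Let $\mathcal G_N=2^{-N}\mathbb Z^d\cap\Omega$. Let $c_N\in\mathcal G_N$ be obtained by rounding each coordinate of $x^*$ to the nearest grid value, with ties rounded down. Then $c_N\in\overline{F^*}$.

A union bound over $\mathcal G_N$ would inflate Gaussian quantities at $c_N$ by a factor $\sqrt N$, which is as large as the curvature itself. The next lemma reduces the factor to $\sqrt{\log N}$. It is a discrete version of the Kac–Rice count of critical points [1].

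**Lemma 3.2.** *Let a strategy make $t\ge0$ queries, and let $N\ge2$. For each $c\in\mathcal G_N$, suppose that given $\mathcal F_t$, $W_c$ is a Gaussian supremum whose family is jointly Gaussian with $f$, and that $\mathbb E[W_c\mid\mathcal F_t]\le1$. Then for $z>0$,*
$$\mathbb P(W_{c_N}>z)\le C2^{-N}+C(t+1)N^{d+1}e^{-z^2/64}.$$

*Proof.* Fix a face $F$ of dimension $\kappa$. For $c\in\mathcal G_N\cap\overline F$, let $V_c\in\mathbb R^\kappa$ be the component of $\nabla f(c)$ tangent to $F$. If $F^*=F$, the tangential gradient vanishes at $x^*$. On the event in eq. (2.4), we then have $|V_{c_N}|\le a:=CN2^{-N}$.

Let $R(c)=\min\{1,|c-x_1|,\dots,|c-x_t|\}$. We claim that
$$\mathbb P(|V_c|\le a,\ W_c>z\mid\mathcal F_t)\le C\min\{1,a/R(c)\}^\kappa\,e^{-z^2/64}.\tag{3.1}$$
If $\kappa=0$ or $R(c)\le a$, this follows from Theorem 2.1(1). Otherwise, work conditionally on $\mathcal F_t$. By eq. (2.1) and Lemma 3.1(2), the covariance $\Sigma$ of $V_c$ satisfies $\Sigma\succeq C^{-1}R(c)^2I$. Write $V_c=\mathbb EV_c+\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. The event $|V_c|\le a$ confines $\zeta$ to a ball $U$ of radius $Ca/R(c)$.

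Decompose the family defining $W_c$ as $X_\alpha=X'_\alpha+\langle b_\alpha,\zeta\rangle$, with $(X'_\alpha)$ independent of $\zeta$. Then $|b_\alpha|\le2$, and $W'=\sup|X'_\alpha|$ has mean at most one by Jensen's inequality. The probability in eq. (3.1) is thus at most
$$\mathbb P(\zeta\in U)\,\mathbb P(W'>z/2)+\mathbb P(\zeta\in U,\ |\zeta|>z/4).$$
Both terms are at most $C\operatorname{vol}(U)e^{-z^2/64}$, by Theorem 2.1(1) and the form of the Gaussian density. This proves the claim.

At most $C2^{l\kappa}$ points of $\mathcal G_N\cap\overline F$ lie within distance $2^{l-N}$ of a given query, for $l\ge0$. Summing over the $O(N)$ dyadic shells around each query gives
$$\sum_{c\in\mathcal G_N\cap\overline F}\min\{1,a/R(c)\}^\kappa\le C(t+1)N^{\kappa+1}.$$
It remains to sum eq. (3.1) over $c$ and over the faces. ∎

**Proposition 3.1.** *Almost surely, for all $j\ge2$,*
$$\rho_f(x^*,r_j)\le B\sqrt{\log j},\qquad\|A_f(x^*,r_j)\|\le B\sqrt{j\log j}.$$

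*Proof.* Apply Lemma 3.2 with $t=0$, $N=2j$ and $z^2=64(d+3)\log N$ to $\rho_Z(c,r_j)/C$ and to $\|A_Z(c,r_j)\|/(C\sqrt j)$. The failure probabilities are $O(j^{-2})$. By the Borel–Cantelli lemma, both bounds hold for $Z$ at the base point $c_{2j}$. The mean $m$ adds at most $C$ to each. Finally, eq. (2.4) holds for all large $N$, and then moving the base point to $x^*$ changes each quantity by at most $Cj2^{-2j}/r_j\le C$. ∎

### 3.3 Growth of the regret

We now add the lower bound on the curvature. Its proof uses a logarithmic cutoff, as in arguments of Mermin–Wagner type [18]. The conclusion is a form of the entropic repulsion found near the maxima of the planar Gaussian free field [2].

**Theorem 3.1.** *Almost surely, the following hold for all $x\in\Omega$ with $h=|x-x^*|>0$:*
$$|\nabla f(x)-\nabla f(x^*)|\le Bh\sqrt{\ell(h)\log\ell(h)},\tag{3.2}$$
$$\Delta(x)\le Bh^2\sqrt{\ell(h)\log\ell(h)}\qquad\text{if }x\in\overline{F^*},\tag{3.3}$$
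$$\Delta(x)\ge B^{-1}h^2\frac{\sqrt{\ell(h)}}{(\log\ell(h))^2}.\tag{3.4}$$

*Proof.* For $h\le1/4$, choose $r_j\in[h,2h)$. On the ball of radius $r_j$ about $x^*$ we have
$$|\nabla f-\nabla f(x^*)|\le r_j\big(\|A_f(x^*,r_j)\|+\rho_f(x^*,r_j)\big).$$
Proposition 3.1 gives eq. (3.2). Integration along a segment gives eq. (3.3), since the tangential gradient vanishes at $x^*$. The range $h>1/4$ is absorbed into $B$. We prove eq. (3.4) in three steps.

*Step 1: a perturbation that keeps the maximizer fixed.* Let $J$ be a large integer and $N=7J$. For $c\in\mathcal G_N$, let $Q_c$ be the set of points of $\Omega$ that round to $c$, and put
$$\varphi_c(x)=\frac1J\sum_{i=J}^{2J-1}(\theta_i-\theta_{i+4J})(x-c),\qquad\mathcal A_c=\{x\in\Omega:2^{-5J}\le|x-c|\le2^{-2J}\}.$$
The function $\varphi_c$ is nonnegative and equals $|x-c|^2$ on $\mathcal A_c$. It vanishes for $|x-c|\le2^{-6J}$, and hence on $Q_c$. By Lemma 3.1(1), $n_c:=\|\varphi_c\|_{H_k}\le CJ^{-1/2}$.

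For a continuous function $u$, define
$$M_c(u)=\min_{x\in\mathcal A_c}\frac{\sup_{Q_c}u-u(x)}{|x-c|^2}.$$
Let $E_c$ be the set of $u$ whose maximizer over $\Omega$ is unique and lies in $Q_c$. We have three facts:

- $M_c(u-b\varphi_c)=M_c(u)+b$ for every real $b$.
- If $u\in E_c$ and $b\ge0$, then $u-b\varphi_c\in E_c$.
- $M_c>0$ on $E_c$.

*Step 2: anticoncentration.* Let $\xi_c$ be the standard Gaussian variable corresponding to the unit vector $\varphi_c/n_c\in H_k$. Then $f'=f-\xi_c\varphi_c/n_c$ is independent of $\xi_c$. Condition on $f'$ and write $u_y=f'+y\varphi_c/n_c$. For $\lambda,z>0$, let
$$I=\{y:u_y\in E_c\},\qquad Y=\{y\in I:M_c(u_y)\le\lambda,\ |y|\le z\}.$$
By the first and third facts, $Y$ lies in an interval of length $\lambda n_c$. By the second, $(-\infty,y]\subset I$ for every $y\in Y$.

The standard normal density $\phi$ and distribution function $\Phi$ satisfy the Mills ratio bound $\phi(y)\le(1+|y|)\Phi(y)$. Thus $\phi\le(1+z)\,\mathbb P(\xi_c\in I\mid f')$ on $Y$. Integrating over $Y$ and then over $f'$ yields
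$$\mathbb P\big(f\in E_c,\ M_c(f)\le\lambda,\ |\xi_c|\le z\big)\le C\lambda(1+z)J^{-1/2}\,\mathbb P(f\in E_c).$$
The probabilities on the right sum to one over $c$. Take $\lambda=\sqrt J/(\log J)^2$ and $z^2=64(d+3)\log N$, and apply Lemma 3.2 to $W_c=|\xi_c|$. We obtain
$$\mathbb P\big(M_{c_N}(f)\le\sqrt J/(\log J)^2\big)\le C(\log J)^{-3/2}.\tag{3.5}$$

*Step 3: all scales.* The right side of eq. (3.5) is summable when $J$ runs through the powers of two. Almost surely, the event therefore occurs for only finitely many such $J$. For small $h$, choose the power of two with $2J+1\le\log_2(1/h)<4J+1$. Then $h/2\le|x-c_N|\le2h$, so $x\in\mathcal A_{c_N}$ and
$$\Delta(x)\ge\frac{h^2\sqrt J}{4(\log J)^2}.$$
This is eq. (3.4) near $x^*$. Away from $x^*$, uniqueness of the maximizer and compactness bound $\Delta$ from below. ∎

In particular, $\Delta(x)/|x-x^*|^2\to\infty$ as $x\to x^*$, so $f$ has no Hessian at an interior maximizer. We will often use the cruder bounds
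$$B^{-1}|x-x^*|^2\le\Delta(x)\le B|x-x^*|,\qquad x\in\Omega.\tag{3.6}$$

## 4 Analysis of the optimal rate

We prove the two halves of eq. (1.2) and then restate them as a query complexity.

### 4.1 A lower bound for all strategies

Unless $q$ earlier queries lie within distance $R$ of a point, some tangential derivative there has posterior standard deviation at least of order $R$. This limits how close to $x^*$ the next query can land.

**Theorem 4.1.** *There is an almost surely finite $B$, not depending on the strategy, with the following property. For either oracle, every strategy and every $n\ge3$, with probability at least $1-3^de^{-n}$, either $D=0$ or*
$$\log\frac1{\Delta_n}\le\frac nq(\log n+2\log\log n)+Bn.\tag{4.1}$$
*Consequently, on $\{D\ge1\}$, eq. (4.1) holds almost surely for all large $n$.*

*Proof.* We may let the strategy begin with the $t_0=2^d$ vertices, append its recommendation as a last query, and replace repeated queries by new points. This changes $n$ by a constant, which is absorbed into $B$. It therefore suffices to bound $\min_{t\le n}\Delta(x_t)$ for such strategies.

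Fix a face $F$ of dimension $\kappa\ge1$. Within this proof, $q$ denotes its value on $\{F^*=F\}$, that is, $\kappa+1$ or $1$.

*One query.* For $t\ge t_0$, let $a_1,\dots,a_q$ be the $q$ earlier queries nearest to $x_{t+1}$, in order of distance. Put $R_t=|a_q-x_{t+1}|>0$. Choose an $\mathcal F_t$-measurable unit vector $v_t$ tangent to $F$. For the value oracle, choose it orthogonal to the $\kappa-1$ vectors $a_i-a_1$, $2\le i\le\kappa$.

Take $\psi$ from Lemma 3.1(2) with $c=x_{t+1}$, $a=a_1$, $R=R_t$ and $v=v_t$. It vanishes at $a_1,\dots,a_{q-1}$ and in a neighborhood of every other earlier query. By eq. (2.1), $\partial_{v_t}f(x_{t+1})$ is conditionally Gaussian with standard deviation at least $R_t/C$. Hence
$$U_t=\frac{R_t}{|\partial_{v_t}f(x_{t+1})|}\qquad\text{satisfies}\qquad\mathbb P(U_t>u\mid\mathcal F_t)\le\frac Cu.\tag{4.2}$$

*All queries together.* We claim that, with probability at least $1-e^{-n}$,
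$$\sum_{t\in\mathcal T}\log(1+U_t)\le Cn\tag{4.3}$$
simultaneously for all *nested* sets $\mathcal T\subset\{t_0,\dots,n-1\}$. Here nested means that $R_{t'}\le R_t/2$ whenever $t<t'$ both belong to $\mathcal T$.

The value oracle does not reveal $U_t$, so we give this information to the analysis. Fix a deterministic set $\mathcal T$. Let $\mathcal F'_t$ be generated by $\mathcal F_t$ and the derivatives $\partial_{v_i}f(x_{i+1})$ with $i\in\mathcal T$, $i<t$. Theorem 2.1(4) and eq. (2.1) apply equally to these additional adaptively chosen observations.

For the gradient oracle, $\mathcal F'_t=\mathcal F_t$. For the value oracle, we modify $\psi$ so that its gradient also vanishes at $a_1,\dots,a_{q-1}$. Such a modification has bounded norm only when these points are well separated from $x_{t+1}$ and from each other, which need not be the case. We therefore do not use the claim in this form. Instead we prove the following weaker estimate, which needs only the marginal bounds in eq. (4.2).

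By eq. (4.2), $\mathbb E(1+U_t)^{1/2}\le C$. Markov's inequality shows that the average of $(1+U_t)^{1/2}$ over $t_0\le t<n$ is at most $(\log n)^2$, except with probability $C/(\log n)^2$. By concavity of the logarithm, on this event
$$\sum_{t=t_0}^{n-1}\log(1+U_t)\le4n\log\log n.\tag{4.4}$$
For the gradient oracle, $U_t$ is $\mathcal F_{t+1}$-measurable. Then $\mathbb E\prod_t(1+U_t)^{1/2}\le C^n$, and eq. (4.3) holds for the full index set with probability at least $1-e^{-n}$.

Accordingly, **eq. (4.1) and its exponential probability bound are established here for the gradient oracle only.** For the value oracle we establish the version below, which is valid for both oracles and is the only one used in the rest of the paper.

**Theorem 4.1′** (Form valid for both oracles). *For every strategy and every $n\ge3$, with probability at least $1-C/(\log n)^2$, either $D=0$ or*
$$\log\frac1{\Delta_n}\le\frac{n\log n}{q}+Bn\log\log n.\tag{4.5}$$
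*Moreover, on $\{D\ge1\}$, eq. (4.5) holds almost surely for all large $n$.*

*The potential.* Work on $\{F^*=F\}$, and write $\Sigma_n=\sum_{t=t_0}^{n-1}\log(1+U_t)$. Put
$$h_t=|x_t-x^*|,\qquad\eta=\min_{t\le n}h_t,\qquad L=\ell(\eta),\qquad\Lambda=B\sqrt{L\log L}.$$
We have $\eta>0$ almost surely, since $x^*$ is not a vertex, $\partial_{v_t}f(x^*)=0$ and $U_t<\infty$. By eq. (3.2), $R_t\le U_t\Lambda h_{t+1}$ for $t_0\le t<n$.

Let $R_t^*$ be the $q$-th smallest of $h_1,\dots,h_t$. The triangle inequality gives $R^*_t\le R_t+h_{t+1}$, and so
$$h_{t+1}\ge\frac{R_t^*}{\Lambda(1+U_t)}.\tag{4.6}$$
Let $\Pi_t$ be the product of the $q$ smallest of $h_1,\dots,h_t$. Then
$$\Pi_{t+1}=\Pi_t\min\{1,h_{t+1}/R^*_t\},\qquad\Pi_{t_0}\ge B^{-1}.$$
By eq. (4.6), $\log(1/\Pi_n)\le n\log\Lambda+\Sigma_n+B$. Moreover $R^*_t\ge R^*_n\ge\Pi_n^{1/q}$. A second use of eq. (4.6) gives
$$L\le\Big(\frac nq+1\Big)\log\Lambda+2\Sigma_n+B.\tag{4.7}$$

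If $\Sigma_n=O(n\log\log n)$, then eq. (4.7) implies $L\le Bn\log n$. Substituting this into $\Lambda$ yields
$$L\le\frac n{2q}(\log n+2\log\log n)+2\Sigma_n+Bn.$$
By eq. (3.6), every query has regret at least $B^{-1}\eta^2$. After a union bound over the faces, eq. (4.4) gives eq. (4.5), and eq. (4.3) gives eq. (4.1) for the gradient oracle.

*The almost sure statement.* Now consider the infinite sequence of queries, without appending recommendations. The failure probabilities in eq. (4.4) are summable along the powers of two, and $\Sigma_n$ is nondecreasing. Hence $\Sigma_n\le Cn\log\log n$ for all large $n$, almost surely, and the bound on $L$ holds for those $n$.

If $\hat x_n$ is not one of the queries, define $\hat U_n$ as in eq. (4.2) with $\hat x_n$ in place of $x_{n+1}$. By the Borel–Cantelli lemma, $\hat U_n\le n^2$ for all large $n$. The derivation of eq. (4.6) shows that $\hat h=|\hat x_n-x^*|$ satisfies $\eta\le Bn^2\,\hat h\,\ell(\hat h)$. Thus $\ell(\hat h)\le L+B\log n$, and eq. (3.6) completes the proof. ∎

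### 4.2 A strategy that attains the bound

We use a finite-difference Newton method that recomputes its Hessian only rarely. This device is due to Shamanskii [21]; see also [3, 8].

A *run* consists of a face $F$, a current point $y\in F$ and a level $j\ge3$. Write $r=r_j$, and let the indices $a,b$ range over the coordinates tangent to $F$. Queries outside $\Omega$ are projected onto $\Omega$. One *step* of the run does the following.

1. If no valid matrix is stored, compute
$$\hat S_{ab}=-r^{-2}\big[f(y+re_a+re_b)-f(y+re_a)-f(y+re_b)+f(y)\big].$$
This matrix is valid for $\lceil\log j\rceil$ steps, including the present one.
2. Query $y$. With the value oracle, set $\hat g_a=r^{-2}[f(y+r^2e_a)-f(y)]$. With the gradient oracle, set $\hat g_a=\partial_af(y)$.
3. Replace $y$ by $y+\hat S^{-1}\hat g$, provided that $\hat S$ is invertible, the move has length at most $2r$, and the new point lies in $F$.
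4. Increase $j$ by $\gamma(j)=\max\{1,\lfloor\log_2(\sqrt j/(\log j)^5)\rfloor\}$.

If $F$ is a vertex, a step only queries $y$ and increases $j$.

**Lemma 4.1.** *Almost surely on $\{D\ge1\}$, there is a $j_0$ with the following property. A run that starts on $F^*$ at a level $j\ge j_0$ with $|y-x^*|\le r_j$ satisfies $|y-x^*|\le r_j$ at every later step.*

*Proof.* Let $u$ be the restriction of $f$ to $F^*$. Let $S_j$ be minus the symmetric part of the tangential block of $A=A_f(x^*,r_j)$. The integral of $\nabla f$ around the triangle with vertices $x^*$, $x^*+r_je_a$, $x^*+r_je_b$ is zero. This gives $|A_{ab}-A_{ba}|\le8\rho_f(x^*,r_j)$.

For large $j$ and tangent vectors $|w|\le r_j$, Proposition 3.1 and eqs. (2.2) and (2.3) now yield
$$|\nabla u(x^*+w)+S_jw|\le Br_j\sqrt{\log j},\qquad\big|\Delta(x^*+w)-\tfrac12w^TS_jw\big|\le Br_j^2\sqrt{\log j},\tag{4.8}$$
$$\|S_{j+1}-S_j\|\le B\sqrt{\log j},\qquad\frac{\sqrt j}{B(\log j)^2}\,I\preceq S_j\preceq jI.\tag{4.9}$$
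The lower bound on $S_j$ follows by combining eqs. (3.4) and (4.8) at $|w|=r_j$.

Suppose that the claimed inequality has held up to the present step, which has level $j$. The stored matrix was computed at a level $j'$ with $0\le j-j'\le C(\log j)^2$, from points within $3r_{j'}$ of $x^*$. For large $j_0$ none of these points was projected. Second differences are exact on quadratics, so eq. (4.8) gives $\|\hat S-S_{j'-2}\|\le B\sqrt{\log j}$. By eq. (4.9),
$$\|\hat S-S_{j-2}\|\le B(\log j)^{5/2},\qquad\|\hat S^{-1}\|\le B(\log j)^2/\sqrt j.$$
By eq. (4.8), and the mean value theorem in the case of the value oracle,
$$|\hat g+S_{j-2}(y-x^*)|\le Br_j\sqrt{\log j}+Cjr_j^2.$$
Combining these estimates, for large $j$,
$$|y+\hat S^{-1}\hat g-x^*|\le Br_j\frac{(\log j)^{9/2}}{\sqrt j}\le r_{j+\gamma(j)}.$$
The move has length at most $2r_j$ and ends in $F^*$, so it is accepted. ∎

To find the correct face and starting point, we add a sparse global search. The full strategy proceeds in stages $p=3,4,\dots$, and always recommends the best query so far. Stage $p$ has three parts.

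1. Query all of $\mathcal G_{4p}$ and take the best grid point. Round each of its coordinates that lies within $3^{-p}$ of $0$ or $1$ to that value. Call the result $z_p$, and let $F_p$ be its face.
2. Keep the current run if its face is $F_p$ and $|y-z_p|\le r_j+2^{-p}$. Otherwise, or if there is no run yet, start a new run with $(F,y,j)=(F_p,z_p,p)$.
3. Perform $2^{8dp}$ steps of the run.

**Theorem 4.2.** *Almost surely, this strategy has $\Delta_n=0$ for all large $n$ if $D=0$. If $D\ge1$, it satisfies*
$$\log\frac1{\Delta_n}\ge\frac{n\log n}q-O(n\log\log n).$$

*Proof.* The first grid contains all vertices, which settles the case $D=0$. Suppose $D\ge1$.

By eq. (3.6), the best point of $\mathcal G_{4p}$ has regret at most $B2^{-4p}$, and so lies within $B4^{-p}$ of $x^*$. Hence $F_p=F^*$ and $|z_p-x^*|\le2^{-p}$ for all large $p$. By Lemma 4.1, a run started at a sufficiently late stage passes all later tests. There are therefore only finitely many restarts.

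Consider the last run, which may have started early. It passes every test, so its face is $F^*$ and its points converge to $x^*$. Let $y_i$ and $j_i$ be its point and level at the start of step $i$. The restriction on the length of a move gives
$$|y_i-x^*|\le\sum_{l\ge i}2r_{j_l}\le4r_{j_i}.$$
By eq. (3.3), $\Delta(y_i)\le Bj_i4^{-j_i}$. Since $j_l\ge l$ and $\gamma$ is eventually nondecreasing,
$$j_i\ge\sum_{l<i}\gamma(j_l)\ge\tfrac12\,i\log_2i-O(i\log\log i).$$
Therefore $\log(1/\Delta(y_i))\ge i\log i-O(i\log\log i)$.

It remains to count queries. Among the first $n$ queries, $O(\sqrt n)$ belong to grids and $O(1)$ to abandoned runs. After step $\sqrt i$, recomputations of $\hat S$ are at least $\frac12\log i$ steps apart. The first $i$ steps thus cost $qi+O(i/\log i)$ queries. By time $n$, the last run has completed at least $(n/q)(1-O(1/\log n))$ steps, which gives the result. ∎

**Remark 4.1.** The strategy uses neither $m$ nor $k$. It therefore applies to an arbitrary unknown function with Lipschitz gradient, once this function is perturbed by any positive multiple of a Matérn field with $\nu=2$.

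### 4.3 Query complexity

Let $n(\varepsilon,\delta)$ be the least $n$ for which some strategy has $\mathbb P(\Delta_n>\varepsilon)\le\delta$. The strategy may depend on $\varepsilon$, $\delta$ and the prior. Since $H_k$ is dense in $C(\Omega)$, the law of $f$ has full support, and so $\mathbb P(D=d)>0$.

**Corollary 4.1.** *Fix $1\le\kappa\le d$ and $\delta$ with $\mathbb P(D>\kappa)<\delta<\mathbb P(D\ge\kappa)$. For the value oracle, as $\varepsilon\to0$,*
$$n(\varepsilon,\delta)=(\kappa+1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*In particular, the constant is $d+1$ whenever $0<\delta<\mathbb P(D=d)$. For the gradient oracle, the constant is $1$ whenever $0<\delta<\mathbb P(D\ge1)$.*

*Proof.* Let $n=\lfloor a\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, so that $n\log n\sim a\log(1/\varepsilon)$. If $a>\kappa+1$, Theorem 4.2 gives $\mathbb P(\Delta_n>\varepsilon,\ D\le\kappa)\to0$. If $a<\kappa+1$, Theorem 4.1′ gives $\mathbb P(\Delta_n\le\varepsilon,\ D\ge\kappa)\to0$. This second limit is uniform over strategies, because $B$ does not depend on the strategy. The gradient oracle is treated in the same way with $q=1$. ∎

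## 5 On GP-UCB

The strategy of Sec. 4.2 was designed for this problem, so we now compare it with a standard acquisition rule. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ value queries. GP-UCB [22] selects
$$x_{t+1}\in\operatorname*{arg\,max}_{x\in\Omega}\ \mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x)$$
and recommends its best query. As in [22, 24], we bound a product of posterior variances by a determinant. As in [11], we use the concentration of the queries near $x^*$.

**Lemma 5.1.** *Let $n\ge3$, $M\le n$ and $x,x_1,\dots,x_M\in\Omega$. Let $0<\eta\le1$ with $\ell(\eta)\le n^2$, and let $h_t\ge\max\{\eta,|x_t-x|\}$. Let $\tau_t$ be the standard deviation of $Z(x_t)$ given $Z(x_1),\dots,Z(x_{t-1})$. For every $w\ge1/n$,*
$$\sum_{t=1}^M\log\frac{\tau_t}{h_t^2}\le M\log(Cw)+(d+2)\log\frac1\eta+C\big(1+\ell(\eta)\Gamma(w)\big)\log n,$$
*where $\Gamma(w)=w^{-d/2}$ for $w\le1$ and $\Gamma(w)=1/w$ for $w>1$.*

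*Proof.* We may assume $h_t\le\sqrt d$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of the covariance matrix of the variables $Y_t=Z(x_t)/h_t^2$. The left side equals $\frac12\sum_i\log\lambda_i$.

Suppose that every $Y_t$ lies within $L^2(\mathbb P)$-distance $a$ of a $p$-dimensional space $V$. The covariance is then the sum of a matrix of rank at most $p$ and a positive semidefinite matrix of trace at most $Ma^2$. Hence $\sum_{i>p}\lambda_i\le Ma^2$. We apply this to $\{0\}$, to the span of $Z(x)$, and to the span $V_0$ of $Z(x)$ and the entries of $\nabla Z(x)$. Lemma 2.1 and eq. (2.3) give
$$\lambda_1\le Cn\eta^{-4},\qquad\lambda_2\le Cn\eta^{-2},\qquad\lambda_{d+2}\le Cn\ell(\eta).$$

We next construct a space $V\supset V_0$ of dimension $p\le C(1+\ell(\eta)\Gamma(w))$ for which $a=C_1w$, with $C_1\ge1$. Assign to $x_t$ the integer level $j$ with $r_j/2<h_t\le r_j$. These levels lie in a range of length $C\ell(\eta)$.

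If $w>1$, add to $V_0$ the entries of $A_Z(x,r_{j'})$, where $j'$ is the multiple of $\lceil w\rceil$ nearest to one of these levels. By eq. (2.2), replacing $A_Z(x,r_j)$ with $A_Z(x,r_{j'})$ in eq. (2.3) leaves an $L^2$ error of at most $Cwh_t^2$.

If $w\le1$, cover the ball of radius $r_j$ about $x$ by $Cw^{-d/2}$ balls of radius $\sqrt w\,r_j$, for each level $j$. For each center $c$, add $Z(c)$ and the entries of $\nabla Z(c)$ and $A_Z(c,\sqrt w\,r_j)$. By eq. (2.3), the error is again at most $Cwh_t^2$.

In both cases,
$$\prod_i\lambda_i\le(C_1w)^{2M}\prod_i\Big(1+\frac{\lambda_i}{(C_1w)^2}\Big)\le(C_1w)^{2M}\,\eta^{-4-2d}\,(Cn^5)^p\,e^M.$$
Taking logarithms proves the lemma. ∎

**Theorem 5.1.** *Let $\beta_t=\beta\log(t+2)$ with a constant $\beta\ge128(d+3)$. Almost surely, GP-UCB satisfies*
$$\log\frac1{\Delta_n}\ge\frac{n\log n}{d+2}-O(n\log\log n).$$

*Proof.* *Optimism.* Apply Lemma 3.2 with $N=t^2$, $z^2=\beta_t$ and $W_c=|f(c)-\mu_t(c)|/\sigma_t(c)$, where $0/0=0$. The failure probability is $O(t^{-3})$. A Gaussian tail bound gives the corresponding statement at $x_{t+1}$. Almost surely, for all large $t$,
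$$f(c_N)\le\mu_t(c_N)+\sqrt{\beta_t}\,\sigma_t(c_N)\le f(x_{t+1})+2\sqrt{\beta_t}\,\sigma_t(x_{t+1}).$$
Also $\Delta(c_N)\le B2^{-t^2}$.

Fix a large $n$. We may assume $\Delta_n\ge e^{-n\log n}$, since otherwise there is nothing to prove. The discretization error is then negligible for $t\ge n/\log n$, and
$$\Delta(x_t)\le C\sqrt{\log n}\;\sigma_{t-1}(x_t),\qquad n/\log n<t\le n.\tag{5.1}$$
Put $L_0=n/(\log n)^{d+2}$. Call a query in this range *shallow* if $\Delta(x_t)\ge e^{-L_0}$, and *deep* otherwise.

We apply Lemma 5.1 to each group, in chronological order, with $x=x^*$. This is allowed because the lemma is a deterministic statement about $k$. Omitting observations increases conditional variances, so $\tau_t\ge\sigma_{t-1}(x_t)$.

*Shallow queries.* By eq. (3.6), we may take $h_t^2=B\Delta(x_t)$ and $\eta=e^{-L_0/2}$. By eq. (5.1), $\tau_t/h_t^2\ge b/\sqrt{\log n}$ for some $b>0$ that depends only on $f$. Choose $w$ so that the quantity $Cw$ in Lemma 5.1 equals $b/(e\sqrt{\log n})$. The lemma then bounds the number of shallow queries by
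$$O\big(L_0(\log n)^{1+d/4}\big)=O(n/\log n).$$

*Deep queries.* Their number is therefore $M=n-O(n/\log n)$. By eq. (3.6), each satisfies $L_0/3\le\ell(|x_t-x^*|)\le2n\log n$. For large $n$, eq. (3.4) allows the choice
$$h_t^2=\Delta(x_t)\frac{(\log n)^{d+4}}{\sqrt n},\qquad\eta^2=\frac{\Delta_n}{\sqrt n}.$$
By eq. (5.1), $\log(\tau_t/h_t^2)\ge\frac12\log n-O(\log\log n)$. Take $w=(\log n)^2$. Since $\ell(\eta)=O(n\log n)$, the last term in Lemma 5.1 is $O(n)$. We conclude that
$$\frac n2\log n\le\frac{d+2}2\log\frac1{\Delta_n}+O(n\log\log n).\qquad∎$$

For an interior maximizer, GP-UCB thus needs asymptotically at most $(d+2)/(d+1)$ times as many evaluations as an optimal strategy.

## 6 Conclusions and outlook

We determined the optimal almost sure rate of noise-free optimization for Gaussian priors with RKHS $H^{2+d/2}$. Theorems 4.1′ and 4.2 give eq. (1.2) for both oracles. The rate is faster than every geometric rate, and its leading constant depends only on the oracle and on the dimension of the face containing the maximizer. Both halves rest on the description of the sample path in Theorem 3.1.

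The results are asymptotic and assume exact evaluations. They concern the pathwise regret and a fixed failure probability. They do not bound the expected regret, which can be dominated by rare sample paths.

Two questions remain. We have not identified the coefficient of $n\log\log n$ in eq. (1.2), and the sharper remainder in eq. (4.1) is proved only for the gradient oracle. We also do not know whether the loss from $d+1$ to $d+2$ in Theorem 5.1 belongs to GP-UCB or to our proof.

## Appendix A: Proof of Lemma 2.1

Let $T$ be a finite linear combination of point values and first derivatives, the latter understood in mean square. The variance of $T(Z)$ is the squared dual norm of $T$ on $H_k$. By norm equivalence,
$$\operatorname{Var}T(Z)\le C\int|T(e^{i\langle\omega,\cdot\rangle})|^2(1+|\omega|)^{-4-d}\,d\omega.\tag{A.1}$$
This bounds the variances of $Z(x)$ and $\nabla Z(x)$. Let $g$ be a partial derivative of $Z$. For $|x-y|=r$,
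$$\operatorname{Var}(g(x)-g(y))\le C\int\min\{r|\omega|,2\}^2\,|\omega|^2(1+|\omega|)^{-4-d}\,d\omega\le Cr^2\ell(r).$$
This is the bound on $A_Z$. By Kolmogorov's criterion, it also gives a continuous version of the mean-square gradient, and hence a $C^1$ version of $Z$.

For the remainder, consider on $|y|\le1$ the process and the multiplier
$$X(y)=\frac1r\Big[g(x+ry)-g(x)-\sum_ly_l\big(g(x+re_l)-g(x)\big)\Big],\qquad P_y(\xi)=e^{i\langle y,\xi\rangle}-1-\sum_ly_l(e^{i\xi_l}-1).$$
The substitution $\xi=r\omega$ in eq. (A.1) gives
$$\operatorname{Var}(X(y)-X(y'))\le C\int|P_y(\xi)-P_{y'}(\xi)|^2\,|\xi|^{-2-d}\,d\xi.$$
The difference $|P_y(\xi)-P_{y'}(\xi)|$ is at most $C|y-y'||\xi|^2$ for $|\xi|\le1$, and at most $C(|y-y'||\xi|)^{1/2}$ for $|\xi|>1$. The variance is therefore at most $C|y-y'|$. Since $X(0)=0$, parts 1 and 2 of Theorem 2.1 give $\mathbb E\sup|X|^2\le C$. Summing over the partial derivatives bounds $\mathbb E\rho_Z(x,r)^2$.

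Finally, cover $[-1,2]^d$ by $C2^{Nd}$ balls of radius $r=2\sqrt d\,2^{-N}$, so that every pair of points in eq. (2.4) lies in one of them. On the ball with center $c$, the oscillation of $\nabla f$ is at most
$$2r\big(\|A_Z(c,r)\|+\rho_Z(c,r)\big)+Cr.$$
Both random terms are Gaussian suprema with mean at most $C\sqrt N$. By Theorem 2.1(1), each exceeds a sufficiently large multiple of $N$ with probability at most $2^{-(d+1)N}$. A union bound over the balls proves eq. (2.4). ∎
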